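\documentclass[12pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{condition}{Condition}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\HH}{\mathbb H}
\newcommand{\M}{\mathcal M}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\A}{\mathcal A}
\newcommand{\Err}{\mathcal E}
\newcommand{\ind}[1]{\mathbf 1\{#1\}}

\begin{document}
\title{The Coverage-Optimal Grid Rate for Uniform Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Uniform confidence bands are computed at $L_n$ nodes and then interpolated. Existing rate conditions ensure that coverage converges, but do not rank the grids that satisfy them. This paper derives the leading term of the coverage error of the multiplier-bootstrap sup-$t$ band, for smooth functions of weighted distribution functions on an interval, under a Cram\'er condition. The band under-covers by $A_0n^{1/2}/L_n^2$ for growth exponents between $1/4$ and $1/3$, and by $A_1n/L_n^{7/2}+A_2L_n^{1/2}/n$ for exponents between $1/3$ and $1$, with explicit constants. Refining the grid therefore eventually worsens coverage. In this range the optimal grid has $(7A_1/A_2)^{1/4}n^{1/2}$ nodes, and its coverage error has exact order $n^{-3/4}$.
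\end{abstract}

\section{Introduction}
A uniform confidence band for a distribution function, or for a distributional treatment effect, is reported as a curve but computed at finitely many nodes. Tsyawo (2026) makes the interpolation between the nodes part of the procedure, and proves that the band is asymptotically valid for a twice continuously differentiable target whenever $L_n=\omega(n^{1/4})$. A grid of $n^{0.26}$ nodes and a grid of $n^{0.99}$ nodes both pass this test. The same paper suggests informally that very dense grids may behave worse in finite samples. To choose among valid grids, one needs to know how the coverage error depends on $L_n$.

This paper determines that dependence for a scalar index. Nominal minus actual coverage is asymptotic to
\[
A_0\frac{n^{1/2}}{L_n^{2}}\quad\text{for growth exponents in }(\tfrac14,\tfrac13),
\qquad
A_1\frac{n}{L_n^{7/2}}+A_2\frac{L_n^{1/2}}{n}\quad\text{for exponents in }(\tfrac13,1).
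\]
The last term increases with $L_n$. The grid is thus a statistical tuning parameter even when computation is free.

There are three contributions. The first is the exact error of the bootstrap at the nodes. Apart from one symmetric exception, it is an under-coverage of order $L_n^{1/2}/n$ whatever the multiplier distribution. The second is the exact loss from interpolation, which changes form at $n^{1/3}$ nodes and is thereafter much smaller than the interpolation bias. The third is the resulting choice of grid: $L_n\asymp n^{1/2}$ gives error of order $n^{-3/4}$. A vanishing enlargement of the band between the nodes reduces the error to $n^{-7/8+o(1)}$, using only $n^{1/4+o(1)}$ nodes.

Earlier work on grids for root-$n$ estimators is first-order. Chernozhukov, Fern\'andez-Val and Melly (2013, Remark 3.1) ask for $L_n=\omega(n^{1/2})$. Volgushev, Chao and Cheng (2019) give necessary and sufficient grid sizes for a spline-projected quantile regression process to keep its weak limit. For kernel estimators, Imai (2025) finds the sharp threshold for validity and bounds the coverage error by a discretisation term plus a high-dimensional approximation term. General bounds on the latter are of order $n^{-1/4}$ up to logarithms (Chernozhukov, Chetverikov, Kato and Koike, 2022), and Imai reports a recent improvement to $n^{-1/2}$. Neither bound can detect the term $L_n^{1/2}/n$. The high-dimensional expansions of Koike (2024) deteriorate with the smallest eigenvalue of the covariance matrix, which here is of order $1/L_n$.

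Several ideas are borrowed. Tuning for coverage follows the bandwidth literature, e.g., Calonico, Cattaneo and Farrell (2018). Holding the number of bootstrap draws fixed follows Hall (1986), and the cancellation of the $n^{-1/2}$ term for symmetric regions follows Hall (1988). The effect of the increment law on a discrete maximum is the subject of Siegmund (1979), and the Bessel description of a discretised maximum comes from Asmussen, Glynn and Pitman (1995). The new technical step is an Edgeworth expansion that remains valid for $L_n\le n^{1-\gamma}$. It works because, at each scale, only $n^{o(1)}$ intervals can affect the maximum.

Section \ref{sec:frame} sets out the model. Section \ref{sec:inf} describes the band and states the results, and Section \ref{sec:concl} concludes. All proofs are in the Appendix.

\paragraph{Notation:} $a_n=\omega(b_n)$ means $b_n/a_n\to0$, $a_n\sim b_n$ means $a_n/b_n\to1$, and $a_n\asymp b_n$ means that the ratio is bounded away from zero and infinity. The constants $c,C\in(0,\infty)$ may change between occurrences and do not depend on $n$ or $L=L_n$. Also, $a_+:=a\vee0$, $\Phi$ is the standard normal distribution function, and $\zeta$ is the Riemann zeta function.

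\section{Interpolation Framework}\label{sec:frame}
\subsection{Target and estimator}
Let $(Y_i,V_i)$, $i\le n$, be i.i.d., where $Y$ is a scalar outcome and $V\in\R^q$ is a bounded vector of weights. Normalise the index set to $\X=[0,1]$. The target is
\[
F(x):=H\big(\E[V\ind{Y\le x}],\,\E V\big),\qquad x\in\X,
\]
where $H$ is homogeneous of degree zero. The estimator $\widehat F$ replaces expectations by sample means.

In the leading example, each observation has a group label $D\in\{1,\dots,q\}$ and a sampling or inverse-probability weight $\varpi>0$, and $V_a=\varpi\ind{D=a}$. Then $F$ can be any smooth function of the weighted distribution functions of the groups. This covers distributional treatment effects and difference-in-differences counterfactuals.

Let $(\dot H_1(x),\dot H_2(x))$ be the gradient of $H$ at the point defining $F(x)$. The influence function and its variance are
\[
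\psi_x:=\big(\dot H_1(x)\ind{Y\le x}+\dot H_2(x)\big)'V,\qquad \sigma^2(x):=\E\psi_x^2 .
\]
Homogeneity gives $\E\psi_x=0$.

\begin{condition}\label{c:smooth}
$\Prob(Y\le0)>0$, $\Prob(Y>1)>0$, and $Y$ has a positive density $p$ on $\X$. For every monomial $P$ of degree at most eight, $y\mapsto p(y)\E[P(V)\mid Y=y]$ is infinitely differentiable on $\X$. The map $H$ is infinitely differentiable near the points defining $F$, and $\dot H_1(x)\ne0$ on $\X$.
\end{condition}

The standardised influence function jumps at $x=Y$. The local moments of this jump are
\[
m_j(x):=p(x)\,\E\big[\{\dot H_1(x)'V/\sigma(x)\}^j\mid Y=x\big],\qquad j=2,3,4 .
\]

\subsection{Interpolation error}
Let $\X^L$ be the equally spaced grid with $L$ nodes and mesh $h:=1/(L-1)$. A subscript $L$ denotes linear interpolation from $\X^L$, and $\delta(x)$ is the fractional part of $x/h$. The classical remainder formula is
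\begin{equation}\label{e:interp}
(F_L-F)(x)=\tfrac12F''(\tilde x)\,h^2\,\delta(x)\{1-\delta(x)\}
\end{equation}
for some $\tilde x$ in the cell of $x$. The scaled bias is thus of order $n^{1/2}h^2$, and it vanishes at the nodes.

\section{Inference}\label{sec:inf}
\subsection{Computation algorithm}
The band is the multiplier version of Algorithm 1 in Tsyawo (2026), with the plug-in standard error as scale. Fix the number of draws $B$ and a level $\alpha\in(0,1)$ such that $k:=(1-\alpha)(B+1)$ is an integer, e.g., $B=499$ and $\alpha=0.05$.
\begin{enumerate}
\item At each $x\in\X^L$, compute $\widehat F(x)$, the plug-in influence values $\widehat\psi_{x,i}$, and $\widehat\sigma^2(x):=n^{-1}\sum_i\widehat\psi_{x,i}^2$.
\item For $b=1,\dots,B$, draw multipliers $\xi_{ib}$ and compute $\max_{x\in\X^L}|n^{-1/2}\sum_i\xi_{ib}\widehat\psi_{x,i}|/\widehat\sigma(x)$. Let $\widehat t$ be the $k$th smallest of these values.
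\item Report $\mathcal C_n^L(x):=\widehat F_L(x)\pm n^{-1/2}\,\widehat t\,\widehat\sigma_L(x)$ for $x\in\X$.
\end{enumerate}

Let $\xi_1,\dots,\xi_B$ be the multipliers of a generic observation and put $\xi_0:=1$. Let $U\in\R^m$ list a basis of the linear span of the variables $\xi_bV_a$ and $V_aV_{a'}$.

\begin{condition}[Multipliers and Cram\'er condition]\label{c:cramer}
The multipliers are i.i.d.\ and independent of the data, with mean zero, variance one, and finite moments $\mu_j$ of all orders. There is $c>0$ such that
\[
\big|\E[e^{\mathrm i t'U}\mid\cdot\,]\big|\le1-c(|t|^2\wedge1),\qquad t\in\R^m,
\]
conditionally on $Y=y$ for each $y\in\X$, on $Y\le0$, and on $Y>1$.
\end{condition}

In the leading example, the Cram\'er condition holds if the conditional group probabilities are bounded below and $\varpi$ has a bounded conditional density. Indeed, with probability bounded below, $t'U$ is then a quadratic in $\varpi$ with a non-constant coefficient of order $|t|$. The multipliers may be discrete. The two conditions imply $\sigma>0$ and $m_2>0$ on $\X$.

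\subsection{Coverage error of confidence bands}
Define the coverage error and split it in two:
\[
\Err_n(L):=1-\alpha-\Prob\big[F(x)\in\mathcal C_n^L(x)\ \forall\,x\in\X\big]=\Err_n^{\rm node}(L)+\Err_n^{\rm int}(L).
\]
Here $\Err_n^{\rm node}$ is $1-\alpha$ minus the probability of covering $F$ at all nodes, and $\Err_n^{\rm int}$ is the probability of covering at all nodes but failing between them.

Let $W$ be the Gaussian limit of $n^{1/2}(\widehat F-F)/\sigma$. Let $T:=\sup_\X|W|$, attained at $\tau$, and let $g$ be the density of the $k$th smallest of $B$ independent copies of $T$. The finite measure
\[
\nu(\cdot):=\E\big[g(T)\ind{\tau\in\cdot\,}\big]
\]
records where the band is tight. It has full support on $\X$, because $W$ has full support in $C[0,1]$. Set
\begin{gather*}
A_0:=\frac1{16}\int\frac{|F''|}{\sigma}\,d\nu,\qquad
A_1:=\frac1{48\sqrt{2\pi}}\int\frac{(F'')^2}{\sigma^2m_2^{1/2}}\,d\nu,\\
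A_2:=\frac{\zeta(3/2)}{24\sqrt{2\pi}}\int\frac{(\mu_4-1)m_2m_4+(1-\mu_3^2)m_3^2}{m_2^{5/2}}\,d\nu .
\end{gather*}
The constants $A_0$ and $A_1$ are positive unless $F$ is affine. The numerator in the integrand of $A_2$ equals
\[
(\mu_4-1-\mu_3^2)\,m_2m_4+\mu_3^2\,(m_2m_4-m_3^2)+m_3^2,
\]
and each summand is non-negative by the Cauchy--Schwarz inequality. Hence $A_2>0$, unless the multipliers are Rademacher and $m_3\equiv0$. For a single weighted distribution function, $m_3>0$, so $A_2>0$ for every multiplier distribution.

\begin{theorem}\label{t:node}
If Conditions \ref{c:smooth} and \ref{c:cramer} hold and $n^\gamma\le L_n\le n^{1-\gamma}$ for some $\gamma>0$, then
\[
\Err_n^{\rm node}(L_n)=\{A_2+o(1)\}\,L_n^{1/2}/n .
\]
\end{theorem}

For a flat target, such as a null treatment effect, this is the whole coverage error. The next result adds the loss from interpolation.

\begin{theorem}\label{t:main}
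Suppose that Conditions \ref{c:smooth} and \ref{c:cramer} hold, and fix $\gamma>0$.
\begin{enumerate}
\item[(a)] If $L_n=\omega(n^{1/4})$ and $L_n\le n^{1/3-\gamma}$, then $\Err_n(L_n)=\{A_0+o(1)\}\,n^{1/2}/L_n^2$.
\item[(b)] If $n^{1/3+\gamma}\le L_n\le n^{1-\gamma}$, then
\[
\Err_n(L_n)=\{A_1+o(1)\}\frac{n}{L_n^{7/2}}+\{A_2+o(1)\}\frac{L_n^{1/2}}{n}.
\]
\item[(c)] If $L_n=n^{1/3+o(1)}$ and $F$ is not affine, then $\Err_n(L_n)=n^{-1/6+o(1)}$.
\end{enumerate}
\end{theorem}

The rates can be read as follows. The scaled bias is of order $\beta=n^{1/2}h^2$, while the studentised process moves by about $h^{1/2}$ between nodes. If $\beta$ is much larger than $h^{1/2}$, the bias is added to the maximum in full. If it is much smaller, it matters only when a neighbour of the maximising node is within $\beta$ of the maximum. That event has probability of order $\beta/h^{1/2}$, so the loss is of order $\beta^2/h^{1/2}=nh^{7/2}$.

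The node error arises because the maximum is sensitive to the increments over a few cells, each holding about $n/L$ observations. Their departure from normality, net of a part that cancels between the two sides of the band, shifts the maximum by $h^{1/2}L/n$. The multipliers do not reproduce this shift.

\subsection{Choice of the grid}
\begin{corollary}\label{k:opt}
Suppose that Conditions \ref{c:smooth} and \ref{c:cramer} hold with $A_1,A_2>0$. Every sequence with $L_n=\omega(n^{1/4})$ and $L_n\le n^{1-\gamma}$ for some $\gamma>0$ satisfies
\[
\liminf_{n\to\infty}n^{3/4}\Err_n(L_n)\ \ge\ 8\cdot7^{-7/8}A_1^{1/8}A_2^{7/8},
\]
and $n^{3/4}\Err_n(L_n)$ converges to this bound if and only if
\[
L_n\sim(7A_1/A_2)^{1/4}\,n^{1/2}.
\]
Among these sequences, $\Err_n(L_n)=o(n^{-1/2})$ if and only if $L_n=\omega(n^{3/7})$.
\end{corollary}

By comparison, the rate $n^{1/4}(\log\log n)^{1/2}$ proposed by Tsyawo (2026) gives an error of exact order $1/\log\log n$ in this model. Coarse grids become accurate, however, if the band is enlarged between the nodes in the manner of Hall and Titterington (1988).

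\begin{corollary}\label{k:wide}
Suppose that Conditions \ref{c:smooth} and \ref{c:cramer} hold. Take $L_n=\lceil n^{1/4}\log n\rceil$ and add $(\log n)h^2\delta(x)\{1-\delta(x)\}$ to the half-width. The addition is $o(n^{-1/2})$, and the coverage error of the enlarged band on $\X$ is $\{A_2+o(1)\}\,n^{-7/8}(\log n)^{1/2}$.
\end{corollary}

\section{Conclusion}\label{sec:concl}
An interpolated band loses coverage through bias when the grid is coarse, and through the bootstrap when the grid is fine. The two losses have the same sign and balance at order $n^{1/2}$ nodes, where the error is of order $n^{-3/4}$.

The expansions are for a fixed law, a fixed number of draws and a scalar index. They do not cover grids with $n^{1-o(1)}$ or more nodes. The Cram\'er condition excludes unweighted empirical distribution functions, including the simulation designs of Tsyawo (2026), for which lattice corrections would be needed.

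\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Asmussen, S., P. Glynn and J. Pitman (1995). Discretization error in simulation of one-dimensional reflecting Brownian motion. \emph{Ann. Appl. Probab.} 5, 875--896.

Bergstr\"om, H. (1951). On asymptotic expansions of probability functions. \emph{Skand. Aktuarietidskr.} 34, 1--34.

Calonico, S., M. D. Cattaneo and M. H. Farrell (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference. \emph{J. Amer. Statist. Assoc.} 113, 767--779.

Chernozhukov, V., D. Chetverikov and K. Kato (2013). Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. \emph{Ann. Statist.} 41, 2786--2819.

Chernozhukov, V., D. Chetverikov, K. Kato and Y. Koike (2022). Improved central limit theorem and bootstrap approximations in high dimensions. \emph{Ann. Statist.} 50, 2562--2586.

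Chernozhukov, V., I. Fern\'andez-Val and B. Melly (2013). Inference on counterfactual distributions. \emph{Econometrica} 81, 2205--2268.

Denisov, I. V. (1984). A random walk and a Wiener process near a maximum. \emph{Theory Probab. Appl.} 28, 821--824.

Hall, P. (1986). On the number of bootstrap simulations required to construct a confidence interval. \emph{Ann. Statist.} 14, 1453--1462.

Hall, P. (1988). On symmetric bootstrap confidence intervals. \emph{J. Roy. Statist. Soc. B} 50, 35--45.

Hall, P. and D. M. Titterington (1988). On confidence bands in nonparametric density estimation and regression. \emph{J. Multivariate Anal.} 27, 228--254.

Imai, S. (2025). Accuracy of uniform inference on fine grid points. arXiv:2512.18627, version of November 2026.

Imhof, J.-P. (1984). Density factorizations for Brownian motion, meander and the three-dimensional Bessel process, and applications. \emph{J. Appl. Probab.} 21, 500--510.

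Kac, M. (1954). Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Math. J.} 21, 501--509.

Koike, Y. (2024). High-dimensional bootstrap and asymptotic expansion. arXiv:2404.05006.

Siegmund, D. (1979). Corrected diffusion approximations in certain random walk problems. \emph{Adv. Appl. Probab.} 11, 701--719.

Spitzer, F. (1956). A combinatorial lemma and its application to probability theory. \emph{Trans. Amer. Math. Soc.} 82, 323--339.

Tsyawo, E. S. (2026). A grid-rate condition for valid uniform inference. arXiv:2605.12284.

Volgushev, S., S.-K. Chao and G. Cheng (2019). Distributed inference for quantile regression processes. \emph{Ann. Statist.} 47, 1634--1662.\par}

\newpage
\appendix
\renewcommand{\thesection}{S.\arabic{section}}
\renewcommand{\theequation}{S.\arabic{equation}}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\begin{center}{\Large\bfseries Appendix}\end{center}

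\section{Proofs of Results}
Throughout, $n^\gamma\le L\le n^{1-\gamma}$. A quantity is \emph{negligible} if it is $O(n^{-A})$ for every fixed $A$. Write $a\prec b$, or $a=O_\prec(b)$, if for all fixed $\varepsilon,A>0$ and large $n$,
\[
|a|\le n^\varepsilon b+n^{-A}\quad\text{with probability at least }1-n^{-A}.
\]
Such bounds are uniform over nodes, intervals and other indices. The variable $\eta$ is an independent standard normal, and $D_u$ is the derivative in direction $u$.

\subsection{Preliminaries}
The nodes cut $\R$ into $L-1$ inner cells and two outer cells. Put $h_s=h$ for an inner cell $s$ and $h_s=1$ for an outer cell, so that $\Prob(Y\in s)\asymp h_s$. Let $\HH$ be the space of $\R^m$-valued functions on $\X^L\cup\{\infty\}$ with
\[
\|u\|_\HH^2:=\sum_s|\Delta_su|^2/h_s ,
\]
where $\Delta_su$ is the increment over cell $s$ and $u(-\infty):=0$. Define random elements of $\HH$ by
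\[
X:=U\ind{Y\le\cdot}-\E[U\ind{Y\le\cdot}],\qquad S_n:=n^{-1/2}\sum_{i\le n}X_i,\qquad Z\sim N(0,\operatorname{Cov}X).
\]
Rosenthal's inequality gives $\|S_n\|_\infty\prec1$.

At the nodes, the studentised estimation error ($b=0$) and the studentised draws ($b\ge1$) equal $W^b_\theta(S_n)$ at $\theta=n^{-1/2}$, where
\[
W_\theta^b(z)(x):=\theta^{-1}\Gamma_b\big(x,\theta z(x),\theta z(\infty)\big)
\]
for smooth maps $\Gamma_b$ with $\Gamma_b(x,0,0)=0$. Treat $\theta\in[-n^{-1/2},n^{-1/2}]$ as a free parameter. At $\theta=0$ the map is linear:
\[
W_0^b(z)(x)=\ell_b(x)'z(x)+\bar\ell_b(x)'z(\infty),\qquad \ell_b(x)'U=\xi_b\dot H_1(x)'V/\sigma(x).
\]
Since $W_0^b(X)(x)=\xi_b\psi_x/\sigma(x)$, the $W_0^b(Z)$ are independent copies of $W$ on the nodes.

Let $\Sigma(x):=p(x)\E[UU'\mid Y=x]$, and define $d_b(x):=\Sigma(x)\ell_b(x)/m_2(x)$ and $d_b(\infty):=0$. Then $\ell_b'd_{b'}=\ind{b=b'}$. Thus adding $ud_b$ to $z$ adds the scalar function $u$ to $W_0^b$ and leaves the other processes unchanged. Modify the $\Gamma_b$ outside a small neighbourhood of the origin, so that they are linear far from it and their joint Jacobian in the second argument has uniformly full rank. This affects an event of negligible probability.

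For node values $w=(w^0,\dots,w^B)$, let $t(w)$ be the $k$th smallest of $\|w^1\|_\infty,\dots,\|w^B\|_\infty$. Given $\beta\in[0,1]$ and bounded cellwise constant functions $\kappa_\pm$, define
\begin{align*}
\Lambda_1(w)&:=\ind{\|w^0\|_\infty\le t(w)},\\
\Lambda_2(w)&:=\Lambda_1(w)\,\mathbf 1\Big\{\max_\pm\sup_\X\big(\pm w_L^0+\beta\kappa_\pm\delta(1-\delta)\big)>t(w)\Big\}.
\end{align*}
The first is the indicator of coverage at the nodes.

To relate $\Lambda_2$ to the band, consider a cell with endpoints $x_0<x_1$ and put $\delta'=\delta\widehat\sigma(x_1)/\widehat\sigma_L$. By \eqref{e:interp},
\[
\frac{n^{1/2}(\widehat F_L-F)}{\widehat\sigma_L}
=(1-\delta')w^0(x_0)+\delta'w^0(x_1)+n^{1/2}h^2\,\frac{F''(\tilde x)\widehat\sigma_L}{2\widehat\sigma(x_0)\widehat\sigma(x_1)}\,\delta'(1-\delta').
\]
Hence, up to negligible terms, $\Err_n^{\rm int}$ lies between two values of $\E\Lambda_2(W_{n^{-1/2}}(S_n))$. Both have $\beta=n^{1/2}h^2$ and deterministic coefficients satisfying
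\begin{equation}\label{e:kappa}
\kappa_\pm=\pm\kappa+o(1)\ \text{ uniformly},\qquad\kappa:=F''/(2\sigma).
\end{equation}

Call the functions $\pm w^b_L$ and $\pm w_L^0+\beta\kappa_\pm\delta(1-\delta)$ the \emph{fields} of $w$. Both indicators are determined by comparing the suprema of the fields built on $w^0$ with the suprema of the other fields. Let $\operatorname{gap}(w)$ be the smallest absolute difference in these comparisons.

A \emph{hybrid} is a sum $S=n^{-1/2}\sum_{i\le j}X_i+v^{1/2}Z$ of independent terms with $j/n+v\in[1/2,1]$.

\begin{lemma}\label{l:gauss}
There is $c>0$ such that, for every fixed $A$ and large $n$, each hybrid $S$ has a coupling with
\[
\Prob\big(\|S-S'-c\mathsf G\|_\infty>n^{-A}\big)\le n^{-A},
\]
where $\mathsf G$ is standard Gaussian on $\HH$ and independent of $S'$.
\end{lemma}
\begin{proof}
The Cram\'er bound passes to mixtures, so it holds given any cell. In particular, the covariance of $U$ given the cell is bounded below. Since $\operatorname{Cov}X$ dominates the expected covariance of $X$ given the cell of $Y$, the claim follows if $v\ge1/4$.

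Otherwise $j\ge n/4$. Condition on the cells of the observations. Outside an event of negligible probability, each cell holds $N\ge cnh_s\ge cn^\gamma$ of them, and the cell sums of $U$ are independent. Consider one standardised cell sum and fix $A'$. For $|t|\le\log N$, Taylor's theorem puts its characteristic function within $N^{-A'}$ of $P_N(\mathrm it)e^{-|t|^2/2}$. Here $P_N$ is a real polynomial of bounded degree, $P_N(0)=1$, and its other coefficients are $O(N^{-1/2})$. For larger $|t|$ the modulus is at most $\exp\{-c(|t|^2\wedge N)\}$.

Add independent Gaussian noise with standard deviation $N^{-A'}$, and let $\varphi_a$ be the $N(0,aI)$ density. By Fourier inversion, the resulting density is uniformly within $N^{1-A'}$ of $P_N(-\partial)\varphi_1$. Both have negligible mass outside the ball of radius $N^{1/m}$, so their $L^1$ distance is $O(N^{2-A'})$. Now
\[
P_N(-\partial)\varphi_1=\{P_N(-\partial)\varphi_{1/2}\}*\varphi_{1/2}.
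\]
The first factor integrates to one and is positive on the ball of radius $\log N$. It is therefore within negligible $L^1$ distance of a probability density. Up to these errors, every increment of $S$ contains an independent $N(0,c^2h_sI)$ summand. Take $A'$ large and sum the errors over the cells.
\end{proof}

All smooth test functions below have derivatives bounded by powers of $n$, and $A$ is arbitrary. Hybrids may thus be taken to equal $S'+c\mathsf G$, which permits Gaussian integration by parts:
\begin{equation}\label{e:ibp}
\E D_u\phi(S)=c^{-1}\E\big[\phi(S)\langle u,\mathsf G\rangle_\HH\big].
\end{equation}

\begin{lemma}\label{l:near}
Let $S$ be a hybrid, $0<u\le1$, and let $r$ be a multiple of $h$. Each field of $W_0(S)$ has the following properties.
\begin{enumerate}
\item[(a)] Among consecutive intervals of length $r$, the number on which the field comes within $Cr^{1/2}$ of its supremum is $\prec1$.
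\item[(b)] The probability that it is within $ur^{1/2}$ of its supremum at two nodes at least $r$ apart is $\prec u$. The probability that it is within $uh^{1/2}$ at three nodes is $\prec u^2$.
\end{enumerate}
Moreover,
\begin{equation}\label{e:gap}
\Prob\{\operatorname{gap}(W_\theta(S))\le u\}\prec u .
\end{equation}
\end{lemma}
\begin{proof}
Let the field be built on $W_0^b$, and let $\mathsf B$ be a Brownian motion started at time $-1$. Multiplication by $d_b$ is a bounded map from the Cameron--Martin space of $\mathsf B$ to $\HH$. So $S$ contains an independent summand $c\mathsf Bd_b$, which adds $c\mathsf B$ to $W_0^b$.

(a) Attach to each interval $I$ a bump that equals one on $I$ and falls linearly to zero over distance $r$. The bumps of every third interval are orthogonal in the Cameron--Martin space, with norm $(2/r)^{1/2}$. Condition on everything except their standard normal coefficients $\eta_I$. After rescaling, the suprema over these intervals are $a_I+\eta_I$ for constants $a_I$.

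There is nothing to prove if there are at most $2\log^2n$ intervals. Otherwise choose $y$ with $\sum_I\Prob(a_I+\eta_I\ge y)=\log^2n$. The maximum exceeds $y$ outside an event of negligible probability. Also,
\[
\Prob(a_I+\eta_I\ge y-C)\le e^{C'\sqrt{\log n}}\,\Prob(a_I+\eta_I\ge y)+1/n .
\]
The expected number of values above $y-C$ is thus $n^{o(1)}$, and Chernoff's bound proves (a).

(b) The two nodes lie in intervals $I,I'$ of length comparable to $r$ such that the bump of $I'$ vanishes on $I$. If $r<4h$, use the nodes themselves, with tents of half-width $h$ as bumps. Condition on everything except $\eta_{I'}$. The event that both intervals come within $ur^{1/2}$ of the supremum confines $\eta_{I'}$ to an interval of length $Cu$. Changing $\eta_{I'}$ by at most one leaves both within $Cr^{1/2}$. It changes the density of $\eta_{I'}$ by a factor $n^{o(1)}$, provided $|\eta_{I'}|\le(\log n)^{2/3}$. The probability of the event is therefore $\prec u$ times that of the weaker event. Sum over pairs and apply (a). For three nodes, vary two coefficients.

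For \eqref{e:gap}, extract an independent summand $c\eta d_0$ from $S$. While $\|z\|_\infty\le n^{\gamma/5}$, moving along $d_0$ changes $W_\theta^0$ at rate $1+o(1)$ at every node, and the other processes at rate $o(1)$. Each difference of suprema is then monotone in $\eta$ with slope bounded away from zero.
\end{proof}

The proofs of (a) and (b) apply unchanged to a Gaussian random walk and to Brownian motion on an interval.

\subsection{An Edgeworth expansion on the grid}
Convolve $\Lambda_1$ or $\Lambda_2$ with a smooth, even product density supported on $\|w\|_\infty\le n^{-20}$. Compose the result with $W_\theta$ and call it $\Psi_\theta(z)$. By \eqref{e:gap}, the smoothing error is $\prec n^{-20}$ in $L^1$ under any hybrid.

The \emph{dyadic intervals} are the intervals $[i2^jh,(i+1)2^jh]$ that lie in the root $[0,2^Jh]$, where $2^Jh\in[1,2)$, and whose interiors meet $\X$. A direction has \emph{scale} $r$ if $\|u\|_\HH\le C$ and $\|u\|_\infty\le Cr^{1/2}$. An \emph{operator at $I$} is a non-empty product of boundedly many derivatives in directions of scale $|I|$. It is \emph{pinned} if one of these directions vanishes outside the interior of $I$, and in particular at $\infty$. The interval $I$ is \emph{active} if some field of $W_0(S)$ comes within $3|I|^{1/2}$ of its supremum on $I$.

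\begin{lemma}\label{l:loc}
Let $\Psi$ be $\Psi_\theta$ or $\Psi_\theta-\Psi_0$. Let $\D_1,\dots,\D_j$ be operators at $I_1,\dots,I_j$, with $j$ bounded, and put $r=\min_i|I_i|$. For every hybrid $S$,
\[
\E[a(S)\,\D_1\cdots\D_j\Psi(S)]\prec
\E\Big[|\Psi(S)|\,\ind{\operatorname{gap}(W_0(S))\le3r^{1/2}}\prod_{\D_i\text{ pinned}}\ind{I_i\text{ active}}\Big].
\]
Here $a=1$, or else $S=Z$ and $a$ is a smooth function which, with all its derivatives in unit directions of $\HH$, is polynomially bounded in $(n,\|z\|_\infty)$ and is $\prec1$ at $Z$.
\end{lemma}
\begin{proof}
The set $\|z\|_\infty\ge n^{\gamma/5}$ contributes negligibly. Elsewhere $\|W_\theta-W_0\|_\infty=o(h^{1/2})$, which has two consequences. First, all derivatives of $\Psi$ vanish where $\operatorname{gap}(W_0)>h^{1/2}$. Second, if $\D_i$ is pinned, then $\D_i\Psi$ and its derivatives vanish where no field of $W_0$ comes within $h^{1/2}$ of its supremum on $I_i$. This is because a small move in the pinning direction then changes no supremum.

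Construct a smooth cutoff $\chi_i$ that equals one if some field comes within $|I_i|^{1/2}$ of its supremum on $I_i$, and vanishes if $I_i$ is inactive. To do so, follow Chernozhukov, Chetverikov and Kato (2013) and replace each supremum by $\vartheta^{-1}\log\sum\exp(\vartheta\,\cdot)$. Take the sum over a grid of mesh $h/n$ and set $\vartheta=C|I_i|^{-1/2}\log n$. Then apply fixed smooth functions to the differences, divided by $|I_i|^{1/2}$. The $l$th derivative of such a smooth maximum is at most $C\vartheta^{l-1}$ times the product of the sup norms of the directions. So the derivatives of $\chi_i$ in directions of scale at most $|I_i|$ are bounded by powers of $\log n$. Construct a cutoff for the gap at scale $r^{1/2}$ in the same way.

Order the intervals from longest to shortest. If $\D_1$ is pinned, insert $\chi_1$, which leaves the integrand unchanged. Remove $\D_1$ from $\Psi$ by \eqref{e:ibp}. Repeat with $\D_2,\dots,\D_j$, inserting the gap cutoff before the last step. In this order, no cutoff is differentiated in a direction coarser than its own scale. The result is the expectation of $\Psi$ times a weight that is $\prec1$, has polynomially bounded moments, and vanishes outside the supports of the cutoffs.
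\end{proof}

Define the moment operators $\M_j:=\E(D_{U\ind{Y\le\cdot}})^j$. Let $\rho_I$ be the ramp that is zero to the left of $I$, linear on $I$, and one to the right of $I$ and at $\infty$. On the nodes, $\ind{Y\le\cdot}=\rho_I$ when $Y$ lies in the inner cell $I$. Telescope along the dyadic ancestors of that cell. The ramps of an interval $I$ and of one of its halves differ by a tent supported in $I$. After multiplication by $|I|^{1/2}$, these ramps and tents have scale $|I|$. Since $\Prob(Y\in I\cap(0,1])=O(|I|)$, expanding in coordinates gives
\begin{equation}\label{e:multi}
\M_j=\sum_I|I|^{1-j/2}\,\D_{j,I}.
\end{equation}
Each $\D_{j,I}$ is a combination, with bounded coefficients, of boundedly many pinned operators at $I$. The only exceptions are boundedly many unpinned operators at the root, which come from its ramp and from the outer cells.

Let $\M=\M_{j_1}\cdots\M_{j_l}$ and $e=\sum_i(j_i-2)_+$. Insert \eqref{e:multi} and apply Lemma \ref{l:loc}. There are $O(\log n)$ lengths, and $\prec1$ active intervals of each length. By \eqref{e:gap}, the gap event has probability $\prec(\min_i|I_i|)^{1/2}$. Therefore
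\begin{equation}\label{e:key}
\E\M\Psi(S)\prec\min\big\{L^{(e-1)_+/2},\ L^{e/2}\,\E|\Psi(S)|\big\}.
\end{equation}

Put $\K_j:=\E D_X^j-\E D_Z^j$ and $\A:=\K_4/24+\K_3^2/72$. For $j\ge3$, $\K_j$ is a polynomial in the moment operators whose monomials have $e\le j-2$.

\begin{lemma}\label{l:edge}
$\displaystyle \E\Psi_\theta(S_n)=\E\Big[\Big(1+\frac{\K_3}{6n^{1/2}}+\frac{\A}{n}\Big)\Psi_\theta(Z)\Big]+O_\prec(Ln^{-3/2})$.
\end{lemma}
\begin{proof}
Let $\mathsf P$ and $\mathsf Q$ average over shifts by $n^{-1/2}X$ and $n^{-1/2}Z$. These operators commute, so, as in Bergstr\"om (1951),
\[
\mathsf P^n=\sum_{j=0}^2\binom nj(\mathsf P-\mathsf Q)^j\mathsf Q^{n-j}
+\sum_{i=0}^{n-3}\binom{n-1-i}2(\mathsf P-\mathsf Q)^3\mathsf P^i\mathsf Q^{n-3-i}.
\]
The coefficients in the last sum add to $\binom n3$. Taylor's theorem gives
\[
n(\mathsf P-\mathsf Q)=\sum_{j=3}^{l-1}n^{1-j/2}\K_j/j!+\mathsf R ,
\]
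where $\mathsf R$ is $n^{1-l/2}$ times a bounded combination of averages of shifted $l$th derivatives along $X$ or $Z$. Substitute this and apply the identity to $\Psi_\theta$ at the origin. Every term is an expectation under a hybrid.

For every fixed $j$, $\E\|X\|_\HH^j+\E\|Z\|_\HH^j\le CL^{j/2}$. By \eqref{e:ibp}, the terms containing $\mathsf R$ total $O(n^3(L/n)^{l/2})$, which is $O(n^{-2})$ for a large fixed $l$. By \eqref{e:key}, a product $\prod_in^{1-j_i/2}\K_{j_i}$ contributes $\prec L^{-1/2}(L/n)^{e/2}$, where $e=\sum_i(j_i-2)$. The terms with $e\ge3$ are thus $\prec Ln^{-3/2}$. In the remaining terms, replace $\mathsf Q^{n-j}$ by $\mathsf Q^n$ and $\binom n2$ by $n^2/2$. By the heat equation, the first replacement introduces an extra factor $O(1/n)\,\E D_X^2$. So \eqref{e:key} bounds the cost of both by $O_\prec(n^{-3/2})$.
\end{proof}

The next lemma removes the non-linearity of the statistic. Derivatives of non-smooth functions under Gaussian expectations are defined by integration by parts.

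\begin{lemma}\label{l:lin}
At $\theta=n^{-1/2}$,
\begin{align}
\E\Lambda_1(W_\theta(S_n))&=1-\alpha+n^{-1}\E[\A(\Lambda_1\circ W_0)(Z)]+o(L^{1/2}/n),\label{e:lin1}\\
\E\Lambda_2(W_\theta(S_n))&=\{1+o(1)\}\,\E\Lambda_2(W_0(Z))+o(L^{1/2}/n).\label{e:lin2}
\end{align}
\end{lemma}
\begin{proof}
The Jacobian of $(\Gamma_b)_b$ has full rank. Hence $\partial_\theta W_\theta=D_vW_\theta$ for a vector field $v$ with $v(\infty)=0$, where $v(x)$ is a smooth function of $(\theta,x,z(x),z(\infty))$ with derivatives of polynomial growth. Extend $v$ as a constant from $x=1$ to the end of the root, and expand it in the Schauder basis:
\[
\partial_\theta\Psi_\theta=\sum_Ia_I(z)\,D_{u_I}\Psi_\theta .
\]
Here $u_I$ is a tent of height $|I|^{1/2}$ on $I$, coordinate indices are suppressed, and the root also carries the affine directions. Apart from those, $a_I$ is a multiple of a second difference of $v$ divided by $|I|^{1/2}$. It depends on $z$ only at three nodes and at $\infty$. The H\"older-$\frac12$ norm of $Z$ on the nodes is $\prec1$, and that of a unit direction is bounded. So $a_I$ and its derivatives, including the derivative in $\theta$, are admissible weights in Lemma \ref{l:loc}. A derivative of $a_I$ in a direction of scale $r'$ is $(r'/|I|)^{1/2}$ times an admissible weight.

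These facts yield
\begin{equation}\label{e:theta}
\partial_\theta\E\Psi_\theta(Z)\prec\E\Psi_\theta(Z),\qquad
\partial_\theta^2\E\Psi_\theta(Z)\prec1,\qquad
\partial_\theta\E\K_3\Psi_\theta(Z)\prec1 .
\end{equation}
The first bound follows directly from Lemmas \ref{l:near}(a) and \ref{l:loc}. For the others, let an operator at $I'$ act on $a_ID_{u_I}\Psi_\theta$ and use the Leibniz rule. Its pinning direction can fall on $a_I$ only if $I'$ contains one of the three nodes. Given $I$, this leaves boundedly many $I'$ of each length. In all other terms $I'$ stays pinned, or is the root. The sums over intervals of given lengths are therefore $\prec1$. This proves the second bound, and the third for every monomial of $\K_3$ except $\M_3$.

For $\M_3$, the coefficient $|I'|^{-1/2}$ must be offset. If some derivative at $I'$ falls on $\Psi_\theta$, the gap event supplies the factor $|I'|^{1/2}$. If all fall on $a_I$, they supply $(|I'|/|I|)^{1/2}$ and the gap event supplies $|I|^{1/2}$. This proves \eqref{e:theta}.

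For $\Lambda_1$, one has $\Psi_{-\theta}(-z)=\Psi_\theta(z)$. So $\E\Psi_\theta(Z)$ is even in $\theta$, and $\E\K_3\Psi_0(Z)=0$. By \eqref{e:theta}, the first two terms in Lemma \ref{l:edge} sum to $\E\Psi_0(Z)+O_\prec(1/n)$. By \eqref{e:gap} and \eqref{e:key}, $\E\A(\Psi_\theta-\Psi_0)(Z)\prec Ln^{-1/2}$. Removing the smoothing costs $O_\prec(L^3n^{-10})$, by \eqref{e:ibp} and the Cauchy--Schwarz inequality. Exchangeability gives $\E\Lambda_1(W_0(Z))=k/(B+1)=1-\alpha$. The total error is $O_\prec(n^{-1}+Ln^{-3/2})=o(L^{1/2}/n)$, which proves \eqref{e:lin1}.

For $\Lambda_2$, \eqref{e:key} shows that the corrections in Lemma \ref{l:edge} are $\prec(L/n)^{1/2}\E\Psi_\theta(Z)$. Gronwall's inequality and the first bound in \eqref{e:theta} then give \eqref{e:lin2}.
\end{proof}

\subsection{The Gaussian process near its maximum}
Let $G:=Z+\eta\,\E[U\ind{Y\le\cdot}]$. Its increments are independent, with covariances $\Sigma_s:=\E[UU'\ind{Y\in s}]$. The map $W_0$ annihilates $\E[U\ind{Y\le\cdot}]$. So in \eqref{e:lin1} and \eqref{e:lin2}, $Z$ may be replaced by $G$ and $\M_1$ by zero.

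Let $M=(M_{b\pm})$ collect the maxima of $\pm W_0^b$ over the nodes, attained at $\tau_{b\pm}$. Fix a small $c_0>0$, and write $\langle u,z\rangle:=\sum_s(\Delta_su)'\Sigma_s^{-1}\Delta_sz$. The law of $G$ is the convolution of the law of $c_0\eta d_0$ with a Gaussian law whose density relative to that of $G$ is
\[
\varrho(z)=a\exp\{-a'\langle d_0,z\rangle^2\}
\]
for bounded constants $a,a'>0$. Summation by parts shows that $\varrho$ is Lipschitz in the sup norm, uniformly in $L$. Integrating out $\eta$ gives, for any differential operator $\D$ with constant coefficients,
\begin{equation}\label{e:f}
\E\D(\Lambda_1\circ W_0)(G)=\E[\varrho\,\D(f\circ M)(G)],\qquad
f(M):=\Big\{\Phi\Big(\frac{t-M_{0+}}{c_0}\Big)-\Phi\Big(\frac{M_{0-}-t}{c_0}\Big)\Big\}_+ ,
\end{equation}
where $t$ is the $k$th smallest of $M_{b+}\vee M_{b-}$, $b\ge1$.

The function $f$ is Lipschitz and has bounded second derivatives off finitely many \emph{singular hyperplanes}. On these, either two maxima with $b\ge1$ coincide or $M_{0+}+M_{0-}=2M_{b\pm}$ for some $b\ge1$. Shifting along $d_b$ shows that $M$ is within $u$ of them with probability $O(u)$. Put $\Xi_{b\pm}:=\varrho\,\partial f/\partial M_{b\pm}$.

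\begin{lemma}\label{l:weight}
For continuous $\phi$, $\E[\Xi_{b\pm}\phi(\tau_{b\pm})]$ converges to $-\frac12\int\phi\,d\nu$ if $b=0$, and to $\frac1{2B}\int\phi\,d\nu$ if $b\ge1$.
\end{lemma}
\begin{proof}
The two signs contribute equally by symmetry. Under the weight $\varrho$, $W_0^0$ is the restriction to the nodes of a continuous Gaussian process $W^\circ$ such that $W^\circ+c_0\eta$ has the law of $W$. It is independent of the other processes. Since the maximisers on $\X$ are almost surely unique, dominated convergence allows the nodes to be replaced by $\X$. Then $t$ has density $g$, and
\[
-\frac{\partial f}{\partial M_{0+}}=\frac1{c_0}\Phi'\Big(\frac{t-M_{0+}}{c_0}\Big)\ind{M_{0+}+M_{0-}<2t}.
\]
Integrate over $t$ and substitute $t=M_{0+}+c_0\eta$. The limit for $b=0$ is
\[
-\E\big[g(T)\phi(\tau)\ind{W(\tau)>0}\big]=-\tfrac12\int\phi\,d\nu .
\]

In general, $\sum_\pm\E[\Xi_{b\pm}\phi(\tau_{b\pm})]$ is the derivative at $\varepsilon=0$ of the probability that the statistic of process $0$ has rank at most $k$, when $M_{b\pm}$ is increased by $\varepsilon\phi(\tau_{b\pm})$. Exactly $k$ statistics have rank at most $k$. By exchangeability, these $B+1$ derivatives therefore sum to zero, and those with $b\ge1$ are equal.
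\end{proof}

The next step reduces local calculations to a random walk. Put $\lambda:=L^{-1/1000}$. Let $K$ be a power of two with $K\asymp L^{\gamma'}$, where $\gamma'>0$ is fixed and sufficiently small. Divide $\X$ into consecutive blocks $Q$ with lengths in $[\lambda,2\lambda]$, whose left endpoints $x_Q$ are multiples of $Kh$.

Fix $b$ and a sign, and drop them from the subscripts of $\Xi$ and $\tau$. The vectors $y_s:=\Sigma_s^{-1/2}\Delta_sG$ are independent and standard normal. Let $\widetilde W_Q$ be the walk on the nodes of $Q$ with steps $\pm h^{1/2}\ell_b(x_Q)'\Sigma(x_Q)^{1/2}y_s$. These steps are i.i.d.\ $N(0,hm_2(x_Q))$. Let $\tau_Q$ be the maximiser of $\widetilde W_Q$. A \emph{local statistic} is a function of $\tau_Q$ modulo $Kh$ and of the $y_s$ within $3K^3$ cells of $\tau_Q$, indexed relative to $\tau_Q$. It is set to zero if this window leaves $Q$.

\begin{lemma}\label{l:transfer}
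Outside an event of probability $\prec\lambda^{1/4}$, the block $Q$ containing $\tau$ satisfies $\tau=\tau_Q$, and $\tau$ is at least $\lambda^4$ from its ends. For local statistics with $|\Pi_Q|\le1$,
\[
\sum_Q\E[\Xi\,\ind{\tau\in Q}\,\Pi_Q]=\sum_Q\E[\Xi\,\ind{\tau\in Q}]\,\E\Pi_Q+O_\prec(\lambda^{1/4}).
\]
\end{lemma}
\begin{proof}
Apply Lemma \ref{l:near}(b) at each dyadic scale. Outside an event of probability $\prec\lambda^{1/4}$, the value of $\pm W_0^b$ at every node $x$ is at least $\lambda^{1/4}|x-\tau|^{1/2}$ below the maximum. For $x,x'\in Q$, smoothness of $\ell_b$, $\bar\ell_b$ and $\Sigma$ shows that the increments of $\pm W_0^b$ and $\widetilde W_Q$ from $x$ to $x'$ differ by
\begin{equation}\label{e:freeze}
O_\prec\big(|x-x'|+\lambda|x-x'|^{1/2}\big)=O_\prec\big(\lambda^{1/2}|x-x'|^{1/2}\big).
\end{equation}
Hence $\tau=\tau_Q$. By the discrete arcsine law, the probability that some $\tau_Q$ is within $\lambda^4$ of an end of its block is $O(\lambda^{-1}\lambda^{3/2})$. This proves the first claim.

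Outside the exceptional event, the maximum over $Q$ exceeds the maximum over the other nodes by at least $\lambda^3$. Replace $\ind{\tau\in Q}$ by the positive part of this difference, divided by $\lambda^3$ and capped at one. Multiply $\Xi$ by a Lipschitz cutoff that vanishes on the singular hyperplanes and equals one at distance $\lambda$ from them. The total cost is $\prec\lambda^{1/4}$. The new weights are bounded. By summation by parts, they are $O(\lambda^{-3})$-Lipschitz in the sup norm of the partial sums of $h^{1/2}y_s$.

Let $Q$ have $N$ cells, and condition on the increments outside it. Embed its $y_s$ as the normalised increments of an $m$-dimensional Brownian motion on $[0,1]$, whose first coordinate $\mathsf B$ is proportional to $\widetilde W_Q$. Since $\lambda^{-4}N^{-1/20}=O(\lambda)$, it suffices to prove
\begin{equation}\label{e:cov}
\operatorname{Cov}(\Theta,\Pi_Q)\prec N^{-1/20}
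\end{equation}
for every functional $\Theta$ of this path that is bounded by one and $1$-Lipschitz.

Let $R(t)$ and $R(-t)$, $t\ge0$, be the norms of two independent three-dimensional Brownian motions. The decomposition at the maximum (Denisov, 1984) and the density of the meander (Imhof, 1984) state that, for bounded measurable $\phi$,
\begin{equation}\label{e:bessel}
\E\phi(\mathsf B)=\int_0^1\E\,\frac{\phi\big(R(-r)-R(\cdot-r)\big)}{2R(-r)R(1-r)}\,dr ,
\end{equation}
with $r$ the time of the maximum. The factors in the denominator are the heights of the maximum above the two endpoints. By the reflection principle, cutting $\Theta$ off smoothly where either is below $N^{-1/20}$ costs $O(N^{-1/20})$. After division by the denominator, $\Theta$ becomes a functional $\bar\Theta$ with bound $O(N^{1/10})$ and Lipschitz constant $O(N^{3/20})$.

Put $a=N^{-1/2}$. The grid maximum of $\mathsf B$ is within $O_\prec(N^{-1/2})$ of its supremum. By Lemma \ref{l:near}(b), the grid maximiser is within $a$ of $r$ outside an event of probability $\prec N^{-1/4}$. So $\Pi_Q$ may be computed at the best node within $a$ of $r$. Discard the values of $r$ within about $3a$ of the endpoints, keeping whole periods of length $K/N$. The statistic now depends only on $r$, on $R$ over $[-2a,2a]$, and on the increments of the other coordinates over $[r-2a,r+2a]$. Its expectation is periodic in $r$ with period $K/N$. Let $\bar\pi$ be its average over a period.

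Inside $\bar\Theta$, round $r$ down to a multiple of $K/N$. Erase the increments of the two three-dimensional motions up to time $2a$, and those of the other coordinates within $3a$ of the rounded value. The path changes by $\prec N^{-1/4}$, so $\bar\Theta$ changes by $\prec N^{-1/10}$. The modified $\bar\Theta$ is independent of the statistic and constant in $r$ on each period. The integral in \eqref{e:bessel} therefore factorises, and $\E[\Theta\Pi_Q]=\bar\pi\,\E\Theta+O_\prec(N^{-1/20})$. Taking $\Theta=1$ identifies $\bar\pi$ and proves \eqref{e:cov}.
\end{proof}

\subsection{Proof of Theorem \ref{t:node}}
On functions of $W_0$, $\A=\M_4/24+\M_3^2/72-\M_2^2/8$. The last term contributes $\prec1$ by \eqref{e:key}. In view of \eqref{e:lin1} and \eqref{e:f}, it remains to show that
\begin{equation}\label{e:goal}
\E\big[\varrho\,(\M_4/24+\M_3^2/72)(f\circ M)\big]=-\{A_2+o(1)\}\,h^{-1/2}.
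\end{equation}
Expand the operators by \eqref{e:multi}.

\medskip\noindent\textbf{Part (a): only short, nearby intervals matter.}
Let $M^{I}$ be the vector of maxima after deleting the interior nodes of $I$, and define $M^{I,I'}$ likewise. A pinned operator at $I$ annihilates $f(M^I)$ and $f(M^{I,I'})$. In the term of $\M_3^2$ indexed by $(I,I')$, one may therefore replace $f(M)$ by
\[
f_{I,I'}:=f(M)-f(M^I)-f(M^{I'})+f(M^{I,I'}).
\]
After all derivatives are integrated by parts, this term is $\prec(rr')^{-1/2}\E|f_{I,I'}|$, where $r=|I|$ and $r'=|I'|$.

If $f_{I,I'}\ne0$, one interval contains a maximiser, and the other contains a maximiser either before or after the first is deleted. There are boundedly many such pairs for given $(r,r')$. Moreover, $f_{I,I'}\prec(r\wedge r')^{1/2}$. Indeed, deleting the shorter interval either has no effect or leaves its left endpoint in place, and the processes oscillate by $\prec(r\wedge r')^{1/2}$ on it. The lengths $(r,r')$ thus contribute $\prec(r\vee r')^{-1/2}$. The unpinned operators at the root need no deletion and obey the same bound. With a single deletion, the same argument shows that length $r$ in $\M_4$ contributes $\prec r^{-1/2}$. So all terms involving an interval longer than $Kh$ total $\prec(L/K)^{1/2}$.

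Next consider $r,r'\le Kh$ with $I$ and $I'$ more than $K^3h$ apart. By Lemma \ref{l:near}(b), outside an event of probability $\prec1/K$, no maximum is affected by both deletions of any such pair. Then
\[
M^{I,I'}-M=(M^I-M)+(M^{I'}-M).
\]
It follows that $f_{I,I'}\prec Kh$ unless $M$ is within $O_\prec((Kh)^{1/2})$ of a singular hyperplane. These pairs therefore total
\[
O_\prec\big(h^{-1}\{Kh+(Kh)^{1/2}/K\}\big)=O_\prec\big((L/K)^{1/2}\big).
\]

\noindent\textbf{Part (b): the remaining terms are local.}
In each remaining term, keep one tent derivative $D_u$ on $f\circ M$ and integrate the others by parts. Almost everywhere,
\[
\varrho\,D_u(f\circ M)=\sum_{b,\pm}\pm\,\Xi_{b\pm}\,\ell_b(\tau_{b\pm})'u(\tau_{b\pm}).
\]
A derivative that falls on $\varrho$ gains a factor $O((Kh)^{1/2})$, and such terms total $o(h^{-1/2})$. The other terms sum to $h^{-1/2}\sum_{b,\pm}\E[\Xi_{b\pm}\Pi_{b\pm}]$. Here $\Pi_{b\pm}$ is a polynomial of degree at most five in the $y_s$ within $3K^3$ cells of $\tau_{b\pm}$. It is $\prec K^C$, with $C$ independent of $\gamma'$.

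When $\tau_{b\pm}\in Q$, replace $\ell_b$ and the cell moments of $U$, divided by $h$, by their values at $x_Q$. Away from the ends of $Q$, this changes $\Pi_{b\pm}$ by $\prec K^C\lambda$. With frozen coefficients, the retained operator is invariant under shifts by $K$ cells. So the polynomial, evaluated at $\tau_Q$, is a local statistic $\Pi_{b\pm,Q}$. Truncate it at $K^{C+1}$ and apply Lemma \ref{l:transfer}. The error is $\prec K^{C+1}\lambda^{1/4}$, which is $o(1)$ for small $\gamma'$. Hence the left side of \eqref{e:goal} equals
\begin{equation}\label{e:sum}
h^{-1/2}\Big\{\sum_{b,\pm}\sum_Q\E[\Xi_{b\pm}\ind{\tau_{b\pm}\in Q}]\;\E\Pi_{b\pm,Q}+o(1)\Big\}.
\end{equation}

\noindent\textbf{Part (c): the constant.}
Apply Parts (a) and (b) to the block $Q$ alone, with frozen coefficients, with $\varrho=1$, and with $\max\widetilde W_Q$ in place of $f\circ M$. The same polynomial appears. Writing $\partial_s$ for the derivative in the $s$th step of the walk, this gives, uniformly in $Q$,
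\[
h^{-1/2}\{\E\Pi_{b\pm,Q}+o(1)\}
=\E\Big[\Big\{\frac{h\,m_4\E\xi_b^4}{24}\sum_s\partial_s^4+\frac{(h\,m_3\E\xi_b^3)^2}{72}\Big(\sum_s\partial_s^3\Big)^2\Big\}\max\widetilde W_Q\Big],
\]
with the $m_j$ evaluated at $x_Q$.

Let $s_0=0,s_1,\dots,s_N$ be the partial sums of any $N$ real numbers. The identity of Kac (1954) and Spitzer (1956) states that $\max_js_j$ and $\sum_{j\ge1}(s_j)_+/j$ have the same average over permutations of those numbers. Both the operator and the Gaussian law above are permutation invariant, so the maximum may be replaced by this sum. For steps of variance $v=hm_2$, differentiating the $N(0,jv)$ density at zero gives
\[
\E\sum_s\partial_s^4(s_j)_+=-\frac{j}{\sqrt{2\pi}\,(jv)^{3/2}},\qquad
\E\Big(\sum_s\partial_s^3\Big)^2(s_j)_+=\frac{3j^2}{\sqrt{2\pi}\,(jv)^{5/2}} .
\]
Dividing by $j$ and summing,
\[
\E\Pi_{b\pm,Q}=\frac{\zeta(3/2)}{24\sqrt{2\pi}}\;\frac{(\E\xi_b^3)^2m_3^2-\E\xi_b^4\,m_2m_4}{m_2^{5/2}}(x_Q)+o(1).
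\]
Substitute this in \eqref{e:sum}, recall that $\xi_0=1$, and apply Lemma \ref{l:weight}. The expression in braces converges to $-A_2$, which proves \eqref{e:goal}.\qed

\subsection{Proof of Theorem \ref{t:main}}
By Theorem \ref{t:node} and \eqref{e:lin2}, it remains to evaluate $\E\Lambda_2(W_0(G))$ under \eqref{e:kappa}. For the moment let $\beta\to0$ be any sequence with $\beta\ge n^{-2}$. Define the excesses
\[
J_\pm:=\sup_\X\big\{\pm(W_0^0)_L+\beta\kappa_\pm\delta(1-\delta)\big\}-M_{0\pm}\ \in[0,C\beta].
\]
They are unchanged by adding a constant to $W_0^0$. Hence $\E\Lambda_2(W_0(G))=\E[\varrho\{f(M)-f(M+J)\}]$, where $J_\pm$ is added to $M_{0\pm}$. The variable $t$ is independent of $W_0^0$ and has a bounded density. Given $W_0^0$, the segment from $M$ to $M+J$ thus crosses the kink $M_{0+}+M_{0-}=2t$ with probability $O(\beta)$. Taylor's theorem yields
\begin{equation}\label{e:excess}
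\E\Lambda_2(W_0(G))=-\sum_\pm\E[\Xi_{0\pm}J_\pm]+O\big(\beta\,\E[J_++J_-]\big).
\end{equation}

\noindent\textbf{Part (a):} Suppose $\beta\ge n^ch^{1/2}$. The oscillation of $W$ over a cell is $\prec h^{1/2}$, and so is $o_p(\beta)$ uniformly. Realising $W_0^0$ as the restriction of $W$,
\[
J_\pm=\sup_\X\{\pm W+\beta(\pm\kappa)_+/4\}-\sup_\X(\pm W)+o_p(\beta).
\]
Since the maximiser of $\pm W$ is unique, $J_\pm/\beta-(\pm\kappa(\tau_{0\pm}))_+/4\to0$ in probability, and this difference is bounded. By \eqref{e:excess} and Lemma \ref{l:weight},
\[
\E\Lambda_2(W_0(G))=\beta\Big\{\frac18\int|\kappa|\,d\nu+o(1)\Big\}=\{A_0+o(1)\}\beta .
\]
For $\beta=n^{1/2}h^2$ and $L\le n^{1/3-\gamma}$, one has $L^{1/2}/n=o(\beta)$. This proves (a).

\medskip\noindent\textbf{Part (b):} Suppose $\beta\le n^{-c}h^{1/2}$, and fix a sign. Consider a cell whose endpoint values differ by $y\ge0$, and put $a=\beta(\kappa_\pm)_+$ there. The field exceeds its higher endpoint value by
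\[
\mathsf e(y)=\max_{0\le\delta\le1}\{a\delta(1-\delta)-\delta y\}=\frac{(a-y)_+^2}{4a},\qquad\int_0^\infty\mathsf e(y)\,dy=\frac{a^2}{12},
\]
with $\mathsf e=0$ if $a=0$. Thus $J_\pm>0$ requires two adjacent nodes within $C\beta$ of the maximum. By Lemma \ref{l:near}(b), $\E J_\pm\prec\beta^2h^{-1/2}$, and the event that three nodes are this close contributes $\prec\beta^3/h=o(\beta^2h^{-1/2})$. Off that event, $J_\pm$ is the sum of $\mathsf e(\Delta)$ over the neighbours of $\tau=\tau_{0\pm}$, where $\Delta$ is the drop from the maximum to the neighbour.

Fix a node $x$ and a neighbour $x'$. Condition on all of $G$ except its Gaussian component in the direction $\ind{\cdot=x'}d_0$, which moves only $W_0^0(x')$. The drop from $x$ to $x'$ is then normal with standard deviation $\asymp h^{1/2}$, and its standardised value is $\prec1$. On $(0,\,C\beta\vee h^{1/2}/K]$, its density times $\varrho$ is therefore constant up to a factor $1+o(1)$. The event $\{\tau=x\}$ does not vary over this range. On that event $M$ does not vary either, apart from the negligible case in which the range of $W_0^0$ is below $h^{1/2}$. Since $\Xi_{0\pm}\le0$, one may replace
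\[
\mathsf e(\Delta)\quad\text{by}\quad\frac{a^2}{12}\cdot\frac{K}{h^{1/2}}\,\ind{\Delta\le h^{1/2}/K}
\]
in \eqref{e:excess}, with relative error $o(1)$ and a negligible remainder.

By \eqref{e:freeze}, $\Delta$ differs from the corresponding drop $\widetilde\Delta$ of $\widetilde W_Q$ by $\prec(\lambda h)^{1/2}$. Outside the exceptional event of Lemma \ref{l:transfer}, the last indicator thus lies between two local statistics $\ind{\widetilde\Delta\le uh^{1/2}}$ with $u\sim1/K$. The error in that lemma is $o(1/K)$.

It remains to compute the mean of this statistic, say for the right neighbour. The walk has its maximum at the $j$th node with drop $y$ exactly when three independent conditions hold. The reversed walk before $j$ stays below zero, the next step equals $-y$, and the subsequent partial sums stay below $y$. For $y\le uh^{1/2}$, shift the first of the subsequent steps by $y$. This shows that, up to a negligible term, the last condition has probability $1+O_\prec(u)$ times its value at $y=0$. At $y=0$, the first and last conditions say that a walk with one step fewer has its maximum at $j$. These probabilities sum to one over $j$. Hence, uniformly in $Q$,
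\[
\Prob(\widetilde\Delta\le uh^{1/2})\sim u/\sqrt{2\pi m_2(x_Q)} .
\]
Sum over two neighbours and two signs, and use $(\kappa)_+^2+(-\kappa)_+^2=\kappa^2$. Lemmas \ref{l:weight} and \ref{l:transfer} give
\begin{equation}\label{e:small}
\E\Lambda_2(W_0(G))=\frac{\beta^2}{h^{1/2}}\Big\{\int\frac{\kappa^2}{12\sqrt{2\pi m_2}}\,d\nu+o(1)\Big\}=\{A_1+o(1)\}\frac{\beta^2}{h^{1/2}} .
\end{equation}
Taking $\beta=n^{1/2}h^2$ proves (b).

\medskip\noindent\textbf{Part (c):} Here both $\beta=n^{1/2}h^2$ and $h^{1/2}$ are $n^{-1/6+o(1)}$. Equation \eqref{e:excess} gives the upper bound $O(\beta)$. Each $J_\pm$ is convex and non-negative in $\beta$ and vanishes at zero, so it is non-decreasing. For the lower bound, reduce $\beta$ to $n^{-c}h^{1/2}$ and apply \eqref{e:small}, with $c>0$ arbitrarily small.\qed

\subsection{Proofs of Corollaries \ref{k:opt} and \ref{k:wide}}
For Corollary \ref{k:opt}, pass to a subsequence along which $\log L_n/\log n$ converges. If the limit is at most $1/3$, Theorem \ref{t:main}(a) and (c) give $\Err_n(L_n)\ge n^{-1/6+o(1)}$. Otherwise part (b) applies, and with $u_n=L_n/n^{1/2}$,
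\[
n^{3/4}\Err_n(L_n)\sim A_1u_n^{-7/2}+A_2u_n^{1/2}.
\]
The right side diverges as $u_n$ tends to zero or infinity. Its unique minimum, at $u_n^4=7A_1/A_2$, has the stated value. Since $L_n^{1/2}/n=o(n^{-1/2})$ throughout the range, the error is $o(n^{-1/2})$ exactly when $nL_n^{-7/2}$ is, that is, when $L_n=\omega(n^{3/7})$.

For Corollary \ref{k:wide}, the addition is $O(n^{-1/2}/\log n)$ and vanishes at the nodes. Once $2\log n\ge\|F''\|_\infty$, \eqref{e:interp} shows that the enlarged band covers $F$ on $\X$ if and only if it does so on $\X^L$. Theorem \ref{t:node} completes the proof.\qed

\end{document}
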